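\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\set}[1]{\mathcal{#1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\QI}{\textup{(\textsf{QI})}}
\newcommand{\Shor}{\textup{(\textsf{Shor})}}
\newcommand{\OP}{\textup{(\textsf{OptPersp})}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Conic quadratic formulations vs. Shor's SDP]{The gap between conic quadratic formulations and Shor's SDP for quadratic programs with indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much of the strength of Shor's SDP for quadratic programs with $n$ indicators survives when the semidefinite constraint of the optimal perspective formulation is replaced by $N$ second-order cones. The best fraction that can be guaranteed is of order $(\log N/n)^{1/3}$. We also construct instances with a common quadratic term on which Shor's SDP is exact, while every cost-independent conic quadratic formulation of size $\exp(n^{o(1)})$ closes a vanishing fraction of the gap, even after $\exp(n^{o(1)})$ branch-and-bound nodes.
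\end{abstract}

\maketitle

\section{Introduction}

This paper is about the convex quadratic program with indicators
\begin{align*}
\min\;& a'x+b'y+y'Qy\\
\QI\qquad\text{s.t.}\;& y_i(1-x_i)=0\qquad\forall i\in[n]\\
&x\in\{0,1\}^n,\; y\in\R^n_+,\;(x,y)\in\set X,
\end{align*}
where $Q$ is positive semidefinite (PSD) and $\set X$ is closed and convex. Such models arise in portfolio selection \cite{bienstock} and sparse regression \cite{AG,DCL}.

The standard way to strengthen \QI\ is to extract a diagonal matrix from $Q$ and take the perspective of each extracted term \cite{FG,GL}. The result is conic quadratic, so mixed-integer solvers accept it. Optimizing the diagonal leads to a semidefinite program (SDP), the optimal perspective formulation \cite{DCL,ZSL}. Han, G\'omez and Atamt\"urk \cite{HGA} proved that this SDP is equivalent to Shor's, although its matrix has half the order. For branch-and-bound, they suggest dropping the matrix altogether and keeping the diagonal that is optimal at the root. That diagonal reproduces the SDP bound for one objective and one feasible region. To keep more of the strength, one can use several diagonals \cite{dong16,DL}, cuts implied by the semidefinite constraint \cite{AM,GJLLL,KK}, or convex hulls of small pieces of the quadratic \cite{AG,HGA2}.

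Another line of work studies the limits of such replacements. The PSD cone has no conic quadratic representation \cite{fawzi19}. It has no small approximation by polyhedra or small semidefinite blocks \cite{fawzi21,SP}, and some small spectrahedra have no small polyhedral approximation \cite{BFPS}. Small linear programs cannot match the SDP bound for max-cut \cite{CLRS,KMR}, and exponential lower bounds are now known for SDP relaxations of other constraint satisfaction problems \cite{KL}. These results concern relaxations that must handle many quadratic or polynomial functions at once. A formulation of \QI\ is built for a single, known $Q$, and the SDP is used only to decide which diagonals can be extracted from it.

We ask whether a compact conic quadratic formulation, tailored to $Q$, can be nearly as strong as Shor's SDP. Two theorems show that it cannot.

Theorem~\ref{thm:sharp} treats all ways of replacing the semidefinite constraint of the optimal perspective formulation by $N$ second-order cones. The best worst-case fraction of the SDP improvement that can be retained is $\Theta((\log N/n)^{1/3})$, for $N$ from polynomial to exponential. The proof includes an explicit relaxation with $O(n^{4/3})$ cones that retains the fraction $n^{-1/3}/2$ for every objective and at every node.

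Theorem~\ref{thm:general} treats arbitrary valid formulations, which may be stronger than the SDP in places, and it allows branching. On instances that Shor's SDP solves at the root, size $N$ and $N$ leaves close only a fraction $O(n^{-c/\log\log N})$ of the gap. Neither theorem uses a complexity assumption.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\one$ for the vector of ones, and $\one_S$ for the indicator vector of $S$. For a symmetric matrix $Z$, let $|Z|=(Z^2)^{1/2}$ and $\|Z\|_*=\tr|Z|$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. For a sign vector $\xi$, let $\xi^J=\prod_{j\in J}\xi_j$. The base of $\log$ is $2$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Conic quadratic relaxations vs. Shor's SDP}

Let $\set M=\{(y,Y):Y\succeq yy'\}$. The optimal perspective formulation is
\begin{align*}
\min\;& a'x+b'y+\ip QY\\
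\OP\qquad\text{s.t.}\;&(y,Y)\in\set M\\
&y_i^2\le x_iY_{ii},\;Y_{ii}\ge0\qquad\forall i\in[n]\\
&0\le x\le\one,\;y\ge0,\;(x,y)\in\set X.
\end{align*}
Shor's relaxation \Shor\ replaces the first two lines of constraints by
\[
\begin{pmatrix}1&y'&x'\\y&Y&U\\x&U'&X\end{pmatrix}\succeq0,\qquad U_{ii}=y_i,\quad X_{ii}=x_i\qquad\forall i\in[n].
\]

\begin{proposition}[Theorem 1 in \cite{HGA}]\label{prop:HGA}
For all data, \OP\ and \Shor\ have the same optimal value.
\end{proposition}

An \emph{$N$-cone relaxation} is a set $\set K\supseteq\set M$ described by at most $N$ second-order cone constraints of any dimensions, together with any finite number of linear constraints and auxiliary variables. It may depend on $Q$. Using $\set K$ in place of $\set M$ makes \OP\ conic quadratic. For instance, the perspective reformulation with diagonal $d$ is implied by the single constraint $\ip{Q-\diag(d)}{Y-yy'}\ge0$. A \emph{rank-one cut} $(q'y)^2\le q'Yq$ also takes one cone.

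For $x\in[0,1]^n$ and $y\ge0$, the relaxation raises the objective of \QI\ by
\[
g_{\set K}(x,y)=\inf\big\{\ip Q{Y-yy'}:(y,Y)\in\set K,\;y_i^2\le x_iY_{ii},\;Y_{ii}\ge0\;\;\forall i\big\}.
\]
We say that $\set K$ \emph{retains the fraction} $\rho\in(0,1]$ if $g_{\set K}\ge\rho\,g_{\set M}$ everywhere. Let $v_0$ be the value of the natural relaxation, which drops integrality and complementarity from \QI. If $v_0$ is finite and $\set K$ retains $\rho$, then the optimal values satisfy
\[
v_{\set K}-v_0\ge\rho\,(v_{\textsf{Shor}}-v_0).
\]
This holds for all $a$, $b$ and $\set X$, and hence at every branch-and-bound node.

\begin{theorem}\label{thm:sharp}
Let $n\ge C$ and $n^4\le N\le2^n$.
\begin{enumerate}
\item[(i)] For every $Q\succeq0$, some $N$ rank-one cuts retain the fraction $\frac14(\ln N/n)^{1/3}$. Moreover, at most $n^{4/3}+3n$ explicit rank-one cuts retain the fraction $\frac12n^{-1/3}$.
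\item[(ii)] For some $Q\succ0$, no $N$-cone relaxation retains a fraction larger than $C(\ln N/n)^{1/3}$.
\end{enumerate}
\end{theorem}

We need one lemma for each part.

\begin{lemma}\label{lem:net}
For $r\ge1$ and $k>0$ there is a set $\set U\subset\R^r$ of at most $Cr^2e^{2k}$ vectors such that every symmetric $Z$ with $u'Zu\ge0$ for all $u\in\set U$ satisfies $\|Z\|_*\le\max\{2,\sqrt{r/k}\}\tr Z$. For the $r^2$ vectors $e_i$ and $e_i\pm e_j$, $i<j$, the same holds with the factor $\sqrt r$.
\end{lemma}

\begin{proof}
Let $\tau=\min\{1/2,\sqrt{k/r}\}$ and suppose that $\tau\|Z\|_*>\tr Z$. Under the centered Gaussian measure $\mu$ with covariance $I-\tau\operatorname{sign}(Z)$, the mean of $u'Zu$ is $\tr Z-\tau\|Z\|_*<0$. The centered variable $F=u'Zu-\E_\mu u'Zu$ is a linear combination of independent centered $\chi_1^2$ variables, so $\E F^4\le15(\E F^2)^2$. H\"older's inequality gives $(\E|F|)^2\ge\E F^2/15$. Hence
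\[
\mu(u'Zu<0)\ge\mu(F<0)\ge\frac{(\E|F|/2)^2}{\E F^2}\ge\frac1{60}.
\]
The density of $\mu$ with respect to the standard Gaussian measure has second moment at most $(1-\tau^2)^{-r/2}\le e^k$. By Cauchy--Schwarz, the set $\{u:u'Zu<0\}$ has standard Gaussian measure at least $\varepsilon=e^{-k}/3600$. Sets of this form have VC dimension at most $r^2$. By the $\varepsilon$-net theorem \cite{HW}, some $O(r^2\varepsilon^{-1}\log\varepsilon^{-1})$ points meet all those of measure at least $\varepsilon$. These points form $\set U$.

For the second claim, the hypothesis gives $Z_{ii}\ge0$ and $|Z_{ij}|\le(Z_{ii}+Z_{jj})/2$. The rows of $A=\operatorname{sign}(Z)$ have $\ell_1$ norm at most $\sqrt r$. Thus $\|Z\|_*=\ip AZ\le\sum_iZ_{ii}\sum_j|A_{ij}|\le\sqrt r\tr Z$.
\end{proof}

The next lemma shows that, near a generic point, an $N$-cone relaxation is no stronger than $N$ convex quadratic cuts. The idea of examining a lift near a generic point appears in Scheiderer's work on spectrahedral shadows \cite{scheiderer}.

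\begin{lemma}\label{lem:jet}
For every $N$-cone relaxation $\set K$ there are $\bar y>0$ and at most $N$ nonzero PSD matrices $Q_k$ with the following property. If $\Sigma$ is symmetric and $\ip{Q_k}\Sigma>0$ for all $k$, then $(\bar y,\bar y\bar y'+\varepsilon\Sigma)\in\set K$ for all small $\varepsilon>0$.
\end{lemma}

\begin{proof}
Regard linear inequalities as one-dimensional cones. By semialgebraic choice and generic smoothness \cite{BCR}, on some open ball in the positive orthant there is a smooth semialgebraic map $\pi(y)=(y,yy',w(y))$ that satisfies the constraints describing $\set K$. Let $\beta_k(y)=(s_k(y),p_k(y))$, where $\|p_k\|\le s_k$, be the argument of the $k$th cone constraint at $\pi(y)$. After shrinking the ball, for each $k$ one of the following holds throughout it:
\begin{enumerate}
\item[(a)] $\beta_k$ stays in the relative interior of a fixed face of its cone;
\item[(b)] $s_k=\|p_k\|>0$, and the Jacobian $J_k$ of $\theta_k=p_k/s_k$ is nonzero.
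\end{enumerate}
Linear inequalities fall under (a). Fix $\bar y$ in the ball, and in case (b) put $Q_k=s_k(\bar y)J_k(\bar y)'J_k(\bar y)$.

Let $\set D=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. The point $\pi(\bar y)+\varepsilon\set D\pi(\bar y)$ projects to $(\bar y,\bar y\bar y'+\varepsilon\Sigma)$ and satisfies all linear equations of the description. Its $k$th argument is $\beta_k(\bar y)+\varepsilon\set D\beta_k(\bar y)$. In case (a), $\set D\beta_k(\bar y)$ lies in the span of the face, so the constraint holds for small $\varepsilon$. In case (b), the function
\[
s_k(y)-\theta_k(\bar y)'p_k(y)=\tfrac12s_k(y)\|\theta_k(y)-\theta_k(\bar y)\|^2
\]
has Hessian $Q_k$ at $\bar y$. The derivative of $(s,p)\mapsto s-\|p\|$ at $\beta_k(\bar y)$ in the direction $\set D\beta_k(\bar y)$ is therefore $\frac12\ip{Q_k}\Sigma>0$. So this constraint also holds for small $\varepsilon$.
\end{proof}

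\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We begin with (i). Let $R=Q^{1/2}$, with pseudoinverse $R^+$, and let $J=\{i:e_i\in\operatorname{range}Q\}$. For $i\in J$ put $v_i=R^+e_i/\|R^+e_i\|$. Write $\Sigma=Y-yy'$ and $Z=R\Sigma R$. Then
\[
\ip Q\Sigma=\tr Z,\qquad\Sigma_{ii}=\|R^+e_i\|^2\,v_i'Zv_i\quad(i\in J),
\]
and each inequality $u'Zu\ge0$ is a rank-one cut.

Put $k=\frac18\ln N$ and $\lambda=(n/k)^{1/3}\ge2$. Let $P$ be the projector onto the eigenvectors of $\sum_{i\in J}v_iv_i'$ with eigenvalue greater than $\lambda$. Its rank $r$ is at most $n/\lambda$, so $\sqrt{r/k}\le\lambda$. Set $p_i=Pv_i$ and $s_i=v_i-p_i$. Impose $u'Zu\ge0$ for the following vectors $u$:
\begin{itemize}
\item $s_i$ and $p_i-s_i$, for $i\in J$;
\item an orthonormal basis of the remaining eigenvectors;
\item the set $\set U$ of Lemma~\ref{lem:net}, placed in the range of $P$.
\end{itemize}
These are at most $3n+Cn^2N^{1/4}\le N$ cuts. With $\sigma_i=s_i'Zs_i\ge0$, they imply, in the order listed,
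\[
v_i'Zv_i\le2p_i'Zp_i+2\sigma_i,\qquad\sum_{i\in J}\sigma_i\le\lambda\tr((I-P)Z),\qquad\|PZP\|_*\le\lambda\tr(PZ).
\]
Hence the PSD matrix $\hat Z=2|PZP|+2\sum_{i\in J}\sigma_iv_iv_i'$ satisfies $v_i'\hat Zv_i\ge v_i'Zv_i$ for $i\in J$, and $\tr\hat Z\le2\lambda\tr Z$.

Let $\hat\Sigma$ be $R^+\hat ZR^+$ plus a large multiple of the projector onto $\ker Q$. That projector has positive diagonal entries outside $J$. Thus $\hat\Sigma\succeq0$, $\hat\Sigma_{ii}\ge\Sigma_{ii}$ for all $i$, and $\ip Q{\hat\Sigma}\le2\lambda\ip Q\Sigma$. If $Y$ is feasible in the definition of $g_{\set K}(x,y)$, then $yy'+\hat\Sigma$ is feasible in that of $g_{\set M}(x,y)$. So $g_{\set M}\le2\lambda g_{\set K}$, as claimed. The explicit relaxation uses $\lambda=n^{1/3}$ and the second family in Lemma~\ref{lem:net}.

We turn to (ii). Put $r=\lceil n^{2/3}(\ln N)^{1/3}\rceil\le n$. Let $V$ be an $r\times n$ matrix with independent uniform entries $\pm r^{-1/2}$. Denote its columns by $v_i$, and its submatrix with columns in $T$ by $V_T$. For fixed $T$, we have $\|V_T\|\le C(\sqrt r+\sqrt{|T|}+t)/\sqrt r$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{vershynin}. Take $t^2=4j\ln(en/j)$ for $|T|=j$. A union bound gives an absolute constant $C_0\ge1$ such that, with probability at least $3/4$,
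\begin{equation}\label{eq:rip}
\|V_T\|^2\le C_0\Big(1+\frac jr\ln\frac{en}j\Big)\qquad\text{whenever }|T|=j\ge1.
\end{equation}
Let $S\subseteq[n]$ contain each index independently with probability $p=r/(4C_0n)$. The same tail bound gives $\E_V\E_S\|V_S\|^2\le C$. We can therefore fix $V$ so that \eqref{eq:rip} holds and $\E_S\|V_S\|^2\le C_1$, an absolute constant. Define
\[
Q=(V'V+\Pi)^{-1},
\]
where $\Pi$ is the projector onto $\ker V$. Then $VQV'$ is the projector onto the range of $V$.

For a unit vector $u$, sort the numbers $h_i=(v_i'u)^2$ in decreasing order. By \eqref{eq:rip}, those in the positions $j$ with $j\ln(en/j)\le r$ sum to at most $2C_0$. The number in any later position $j$ is at most $2C_0\ln(en/j)/r$. Since $\sum_j\ln^2(en/j)\le5n$, we obtain a splitting
\begin{equation}\label{eq:split}
h=h^1+h^2,\qquad h^1,h^2\ge0,\qquad\one'h^1\le2C_0,\qquad\|h^2\|^2\le20C_0^2n/r^2.
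\end{equation}
By convexity, \eqref{eq:split} also holds for $h_i=v_i'Hv_i$ whenever $H\succeq0$ and $\tr H=1$. Because $h^2\ge0$, the inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives
\[
\Pb\big((\one_S-p\one)'h^2<-t\big)\le\exp\Big(-\frac{t^2}{2p\|h^2\|^2}\Big)\le\exp\Big(-\frac{rt^2}{10C_0}\Big).
\]
Also $(\one_S-p\one)'h^1\ge-r/(2n)$. Now define $\lambda$ and $Z$ by
\[
\frac1\lambda=\frac r{2n}+\sqrt{\frac{10C_0\ln(8N)}r},\qquad Z=I+\lambda(V_SV_S'-pVV').
\]
Then $\lambda\le\sqrt r$ and $1/\lambda\le C(\ln N/n)^{1/3}$. We have shown that each fixed $H\succeq0$ satisfies $\ip HZ\ge0$ with probability at least $1-1/(8N)$.

Let $\set K$ be an $N$-cone relaxation. Take $\bar y$ and $Q_k$ from Lemma~\ref{lem:jet}, and add the $n$ matrices $e_ie_i'$ to the list of the $Q_k$. Each of the three conditions
\[
\ip{VQ_kV'}Z\ge0\;\;\forall k,\qquad\|V_S\|^2\le4C_1,\qquad\big||S|-pn\big|\le2\sqrt{pn}
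\]
fails with probability at most $1/4$. Fix $S$ satisfying all three, so that $|S|\ge cr$. For a small $\delta>0$, put $\Sigma=V'ZV+\delta I$. Then $\ip{Q_k}\Sigma>0$ for all $k$, and in particular $\Sigma_{ii}>0$. Moreover,
\[
\ip Q\Sigma\le r+\lambda(|S|-pn)+\delta\tr Q\le4r.
\]
Choose $\varepsilon$ by Lemma~\ref{lem:jet} and put $\bar x_i=\bar y_i^2/(\bar y_i^2+\varepsilon\Sigma_{ii})$. Then $g_{\set K}(\bar x,\bar y)\le4r\varepsilon$.

On the other hand, \eqref{eq:rip} gives $p\|V\|^2\le1/2$. The $v_i$ are unit vectors, so $\Sigma_{ii}\ge\lambda/2$ for $i\in S$. The principal submatrix of $Q^{-1}$ on $S$ has norm at most $4C_1+1$, which means that $Q\succeq\diag(\one_S)/(4C_1+1)$. Any $Y$ feasible for $g_{\set M}(\bar x,\bar y)$ has $Y-\bar y\bar y'\succeq0$ and $Y_{ii}-\bar y_i^2\ge\varepsilon\Sigma_{ii}$. Therefore
\[
g_{\set M}(\bar x,\bar y)\ge\frac{\varepsilon\lambda|S|}{2(4C_1+1)}\ge c\lambda r\varepsilon,
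\]
and $\set K$ retains at most $C/\lambda$.
\end{proof}

If $\set K$ consists of convex quadratic cuts $\ip{Q_k}{Y-yy'}\ge0$, as with a family of diagonals, the proof of (ii) works for every $\bar y>0$ and every $\varepsilon>0$. For a general $\set K$, the point $\bar x$ may be very close to $\one$. The next section exhibits a loss in the optimal value itself, with no side constraints.

\section{Mixed-integer conic quadratic formulations vs. Shor's SDP}

We now allow formulations that need not be derived from \OP. Consider the instances of \QI\ with $\set X=\R^{2n}$ and objective
\begin{equation}\label{eq:inst}
a'x+(y-\one)'Q(y-\one).
\end{equation}
Each of them minimizes $a'x+t$ over
\[
\set E=\big\{(x,y,t)\in\{0,1\}^n\times\R_+^n\times\R:\;t\ge(y-\one)'Q(y-\one),\;y_i(1-x_i)=0\;\;\forall i\big\}.
\]
Up to an affine change of $t$, this is the usual epigraph of $y'Qy$ with indicators.

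A \emph{formulation of size $N$} is the projection onto $(x,y,t)$ of a system $A_j(x,y,t,w)\in\set B_j$, with $A_j$ affine, that has at most $N$ variables and at most $N$ rows in total. Each $\set B_j$ is a second-order cone or an arbitrary convex set in dimension at most $\log^2N$. This covers semidefinite blocks of order $\log N$ and exact convex hulls of small substructures.

A \emph{node} $\nu=(U_0,U_1)$ fixes $x_i=0$ on $U_0$ and $x_i=1$ on $U_1$, and has depth $|U_0|+|U_1|$. A \emph{scheme of size $N$} assigns to each node a formulation $\set F_\nu$ of size $N$ that contains the points of $\set E$ consistent with $\nu$. Thus a scheme may use a single formulation throughout, or reformulate at every node. The bound proved by a tree that branches on $x$ is the minimum of $\inf_{\set F_\nu}(a'x+t)$ over its leaves $\nu$.

The scheme may depend on $Q$ in any way, but not on $a$. Some restriction of this kind is necessary, since the single cut ``$a'x+t\ge$ the optimal value'' closes any gap. The tree may depend on $a$.

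\begin{theorem}\label{thm:general}
For all $N\ge n\ge C$ there are a rational $n\times n$ matrix $Q\succ0$ and a distribution on nonzero vectors $a\in\{0,\frac12\}^n$ such that the instances \eqref{eq:inst} have the following properties.
\begin{enumerate}
\item[(i)] The natural relaxation has value $0$, while \Shor\ and \QI\ both have value $\one'a$.
\item[(ii)] For every scheme of size $N$, with probability at least $1-1/N$ over $a$, no tree with at most $N$ leaves proves a bound larger than $Cn^{-c/\log\log N}\,\one'a$.
\end{enumerate}
\end{theorem}

In particular, for every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, size $2^{n^\delta}$ and $2^{n^\delta}$ leaves close at most the fraction $\varepsilon$ of the gap.

The proof uses three lemmas. The first passes to linear programs, where Yannakakis' factorization argument \cite{yannakakis} applies.

\begin{lemma}\label{lem:lp}
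Let $\set F$ be a formulation of size $N$, and let $\set P\subseteq\set F$ be finite and nonempty. There are $\bar p\in\operatorname{conv}\set P$ and $2^{O(\log^3N)}$ nonnegative functions on $\set P$ with the following property. For every affine $f$ that is nonnegative on $\set F$, the function $p\mapsto(1-\frac1N)f(p)+\frac1Nf(\bar p)$ is a nonnegative combination of them.
\end{lemma}

\begin{proof}
Lift each point of $\set P$ to a solution of the system. Let $\Pi$ be the convex hull of the lifts, $\bar\pi$ its centroid, and $\bar p$ the projection of $\bar\pi$. Since $\dim\Pi\le N$, Minkowski's centroid inequality gives $-(\Pi-\bar\pi)\subseteq N(\Pi-\bar\pi)$. Put $\eta=1/N$. We replace each $\set B_j$ by a polyhedral subset that contains $A_j((1-\eta)\Pi+\eta\bar\pi)$. Let $e=A_j(\bar\pi)$ and $K=A_j(\Pi)-e$, so that $-K\subseteq NK$.

Suppose that $\set B_j$ lies in dimension $d\le\log^2N$. Let $\set N$ be a maximal $\eta$-separated subset of $K$ in the norm on $\operatorname{span}K$ with unit ball $K\cap-K$. Since $K\subseteq N(K\cap-K)$, comparing volumes gives $|\set N|\le(1+2N^2)^d$. Maximality gives $K\subseteq\operatorname{conv}\set N+\eta K$, and comparing support functions gives $(1-\eta)K\subseteq\operatorname{conv}\set N$. We use $e+\operatorname{conv}\set N$, which takes $|\set N|$ nonnegative multipliers.

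Suppose that $\set B_j=\{(s,v):\|v\|\le s\}$. If $e$ is on its boundary, then $A_j(\Pi)$ lies on a ray of the cone, and we use that ray. Otherwise, after an automorphism of the cone, $e=(1,0)$. Then $-K\subseteq NK$ gives $s\le N+1$ on $A_j(\Pi)$. Hence $A_j((1-\eta)\Pi+\eta\bar\pi)$ lies in the narrower cone $(1+\frac\eta{N+1})\|v\|\le s$. By \cite{BN}, some projection of a polyhedron with $O(N\log N)$ inequalities lies between these two cones.

We obtain a polyhedron with $2^{O(\log^3N)}$ inequalities whose projection lies in $\set F$ and contains $(1-\eta)p+\eta\bar p$ for all $p\in\set P$. By linear programming duality, $f$ is on this polyhedron a nonnegative combination of the slacks and the constant $1$. Evaluating the slacks at fixed lifts of the points $(1-\eta)p+\eta\bar p$ gives the required functions.
\end{proof}

A \emph{$D$-local distribution} on a finite set $\Omega$ is a family of distributions of $(z_j)_{j\in J}\in\{\pm1\}^J$, one for each $J\subseteq\Omega$ with $|J|\le D$, with consistent marginals. The second lemma is a signed version of the max-cut construction of Charikar, Makarychev and Makarychev \cite{CMM}.

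\begin{lemma}\label{lem:graph}
For every $D\ge2$ there is a $16$-regular graph $(V,E)$ with $|V|\le D^C$ and edge signs $\sigma_{vv'}$ whose signed adjacency matrix $A$ satisfies $A\preceq8I$. Moreover, there is a $D$-local distribution on $V$, invariant under $z\mapsto-z$, with $\Pb(z_vz_{v'}\ne\sigma_{vv'})\le1/200$ on every edge.
\end{lemma}

\begin{proof}
Fix $\mu\in(0,1)$ with $\arccos(\mu/(2-\mu))\le\pi/200$. Choose $L=O(\log D)$ so that $\delta=(D^2L)^2\mu^L$ is at most $(1-\mu)/D$. There is a $16$-regular graph of girth greater than $2L$ on at most $16^{2L+1}$ vertices \cite{ES}. Every $16$-regular graph has a signing whose largest eigenvalue is at most $2\sqrt{15}<8$ \cite{MSS}.

Two vertices are joined by at most one path of length at most $L$. If such a path joins $v$ and $v'$ and has length $l$, let $K_{vv'}$ be $\mu^l$ times the product of its signs. Otherwise let $K_{vv'}=0$.

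Given $U\subseteq V$ with $|U|\le D$, take the union of these paths between vertices of $U$. It has at most $D^2L$ vertices. Keep each of its edges independently with probability $\mu$. The probability that some path of length $L$ survives is at most $\delta$, and in that event we set $G=0$. Otherwise all components are trees of diameter less than $L$. We then let $G_{vv'}$ be the product of the signs on the surviving path from $v$ to $v'$, or $0$ if there is none. Always $G\succeq0$, and $|\E G_{vv'}-K_{vv'}|\le\delta$ for $v,v'\in U$. Hence $K_{UU}+(1-\mu)I\succeq0$.

Let $(z_v)_{v\in U}$ be the signs of a centered Gaussian vector with this covariance. These distributions are consistent and symmetric. On an edge the Gaussian correlation is $\sigma_{vv'}\mu/(2-\mu)$, so $\Pb(z_vz_{v'}\ne\sigma_{vv'})=\frac1\pi\arccos(\mu/(2-\mu))$.
\end{proof}

The third lemma makes a local distribution look genuine to every small linear program. The lifting theorems of \cite{CLRS,KMR} do this by hiding an instance among many unused variables. Our semidefinite certificate needs an instance spread evenly over all variables, so we assign the variables to random buckets instead. The argument follows the approach of Brown-Cohen and Raghavendra \cite{BR}, which combines blockwise-dense distributions \cite{GLMWZ} with hypercontractivity.

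Let $z$ be a $D$-local distribution on $\Omega$, where $D=2q\ge4$ is even, and put $B=2^{13}D^5$. A \emph{labeling} $\omega=(\beta,s)$ gives each $j\in\Omega$ a bucket $\beta_j\in[B]$ and a sign $s_j$. Let $\theta_1,\dots,\theta_B$ be uniform signs, independent of each other and of $z$. For fixed $\omega$, the variables $s_j\theta_{\beta_j}z_j$ form a $D$-local distribution, whose expectation we denote by $\tilde\E_\omega$. For $\xi\in\{\pm1\}^\Omega$ define
\[
W(\omega,\xi)=\sum_{|J|\le D}m_\beta(J)\,s^J\xi^J,\qquad m_\beta(J)=\E\prod_{j\in J}\theta_{\beta_j}z_j.
\]
If $F$ depends on at most $D$ coordinates and $\xi$ is uniform, Fourier expansion gives
\begin{equation}\label{eq:repro}
\E_\xi[W(\omega,\xi)F(\xi)]=\tilde\E_\omega F.
\end{equation}

\begin{lemma}\label{lem:lift}
Let $\omega$ and $\xi$ be independent and uniform. For all functions $\varphi,\psi$ with values in $[0,1]$,
\[
\E[W(\omega,\xi)\varphi(\omega)\psi(\xi)]\ge-3\cdot2^{-D/4}.
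\]
\end{lemma}

\begin{proof}
By linearity, we may assume that $\varphi$ is the indicator of a set $\set A$. Put $\zeta=2^{-q}$ and
\[
\Psi(\omega)=\E_\xi[W\psi]=\sum_{|J|\le D}m_\beta(J)\hat\psi(J)s^J.
\]
Parseval's identity in $s$ gives $\E\Psi^2\le1$.

We split $\set A$ into pieces. While $\Pb(\set A)\ge\zeta$, choose a maximal $I\subseteq\Omega$ such that some value $\omega_I^*$ has $\Pb(\omega_I=\omega_I^*\mid\set A)\ge B^{-|I|}$. Remove $\set A'=\set A\cap\{\omega_I=\omega_I^*\}$ from $\set A$, and repeat. Each coordinate of $\omega$ has $2B$ values, so
\begin{equation}\label{eq:dense}
\Pb(\set A'\mid\omega_I=\omega_I^*)\ge2^{|I|}\zeta,
\end{equation}
and in particular $|I|\le q$. By maximality, for $J$ disjoint from $I$, conditioning on $\set A'$ multiplies the probability of any value of $\omega_J$ by at most $2^{|J|}$. The final remainder contributes at least $-\sqrt\zeta$ to $\E[\varphi\Psi]$, by Cauchy--Schwarz. It thus suffices to prove that $\E[\Psi\mid\set A']\ge-2\zeta$ for each piece.

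For $\chi\in\{\pm1\}^I$, let $\psi_\chi$ be the restriction of $\psi$ to $\xi_I=\chi$. Then $\Psi=\E_\chi\sum_{\ell=0}^DP_\ell$, where
\[
P_\ell=\sum_{\substack{J\subseteq\Omega\setminus I\\|J|=\ell}}M(J)\hat\psi_\chi(J)s^J,\qquad
M(J)=\sum_{\substack{J_1\subseteq I\\|J_1|+|J|\le D}}m_\beta(J_1\cup J)s^{J_1}\chi^{J_1}.
\]
Given $\omega_I=\omega_I^*$, the number $M(J)$ depends only on $\chi$ and $\beta_J$. If $|J|\le q$, then
\[
M(J)=\E\prod_{j\in I}(1+\chi_js_j\theta_{\beta_j}z_j)\prod_{j\in J}\theta_{\beta_j}z_j.
\]
The first product is nonnegative. Hence $|M(J)|\le M_{|J|}$, where $M_\ell=M(\emptyset)$ for $\ell\le q$ and $M_\ell=2^q$ for $\ell>q$. Also $\E_\chi M(\emptyset)=1$.

Next, $M(J)=0$ unless every $j\in J$ shares its bucket with another element of $I\cup J$. In that event, if we list $I$ first and then $J$, at least half of the elements of $J$ repeat an earlier bucket. Under the uniform measure, each repetition has conditional probability at most $2D/B$. So for $|J|=\ell$,
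\begin{equation}\label{eq:collide}
\Pb(M(J)\ne0\mid\set A')\le2^\ell\cdot2^\ell(2D/B)^{\ell/2}=(8q)^{-2\ell}.
\end{equation}

Fix $\chi$ and let $\alpha=\E\psi_\chi$. A polynomial $P$ of degree $\ell$ in uniform signs satisfies $\|P\|_{L^q}\le q^{\ell/2}\|P\|_{L^2}$ \cite[Theorem 9.21]{odonnell}. We use this twice. First, together with H\"older's inequality, it gives
\begin{equation}\label{eq:level}
\Big(\sum_{|J|=\ell}\hat\psi_\chi(J)^2\Big)^{1/2}\le q^{\ell/2}\alpha^{1-1/q}\le2q^{\ell/2}\max\{\alpha,\zeta\}.
\end{equation}
Second, let $\Gamma(\beta)^2=\sum_{|J|=\ell}M(J)^2\hat\psi_\chi(J)^2$. Apply the inequality to $P_\ell/\Gamma$, read as $0$ when $\Gamma=0$, as a polynomial in $s$ for each fixed $\beta$. By \eqref{eq:dense},
\[
\E[(P_\ell/\Gamma)^2\mid\set A']\le\big(q^{\ell q/2}/\zeta\big)^{2/q}=4q^\ell.
\]
Now Cauchy--Schwarz, \eqref{eq:collide} and \eqref{eq:level} give
\[
\E[|P_\ell|\mid\set A']\le2q^{\ell/2}\,\E[\Gamma^2\mid\set A']^{1/2}\le4\cdot8^{-\ell}M_\ell\max\{\alpha,\zeta\}.
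\]
Since $P_0=M(\emptyset)\alpha$, we conclude that
\[
\sum_{\ell=0}^D\E[P_\ell\mid\set A']\ge M(\emptyset)\alpha-\tfrac47M(\emptyset)(\alpha+\zeta)-\tfrac47\,4^{-q}\ge-M(\emptyset)\zeta-\zeta.
\]
Averaging over $\chi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $D=2\lceil\log^4N\rceil$ and $B=2^{13}D^5$. Take the graph of Lemma~\ref{lem:graph} and orient its edges arbitrarily. Let $\Omega_0=V\times[B^2]$, and let $\set L$ be the set of linear forms
\[
w\mapsto\tfrac12(\pm w_{v,j}\pm w_{v',j'}),\qquad vv'\in E,\quad j,j'\in[B^2],
\]
on $\R^{\Omega_0}$. Let $k$ be the largest integer with $|\set L|^{40k}\le n$, and put $m=40k\le\log N$. Since $|\set L|\le D^C$, we have $2^{-k/2}\le2n^{-c/\log\log N}$. We prove (ii) with the bound $13\cdot2^{-k/2}\,\one'a$. If $k<2$, this exceeds $\one'a$, and $Q=I$, $a=\one/2$ will do by \eqref{eq:exact} below. So assume $k\ge2$.

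\emph{The costs.} Identify $\set L^m$ with a subset of $[n]$, and let $\Omega=[m]\times\Omega_0$. Given a labeling $\omega$ of $\Omega$ and $g\in[m]$, let $S_g\subseteq\set L$ consist of the forms
\[
w\mapsto\tfrac12\big(s_{g,v,j}w_{v,j}+\sigma_{vv'}s_{g,v',j'}w_{v',j'}\big),\qquad vv'\in E,\quad\beta_{g,v,j}=\beta_{g,v',j'}.
\]
Set $S=S_1\times\dots\times S_m$ and $a=\frac12\one_S$.

Put $\eta=1/(10m)$. Call $\omega$ \emph{balanced} if, for all $g$ and $v$, each bucket receives between $(1-\eta)B$ and $(1+\eta)B$ of the elements $(g,v,j)$. By Chernoff's bound, this fails with probability at most $2m|V|Be^{-\eta^2B/3}\le1/2$. The distribution of $a$ is that of a uniform balanced labeling.

Let $\Delta_0=8|V|B^3$ and $\Delta=\Delta_0^m$. For balanced $\omega$ we have $(1-\eta)^2\Delta_0\le|S_g|\le(1+\eta)^2\Delta_0$. Therefore
\begin{equation}\label{eq:size}
0.8\Delta\le|S|\le(1+\eta)^{2m}\Delta\le2\Delta.
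\end{equation}
Write $[w]^2$ for the mean square of the entries of a vector or tensor $w$. We claim that
\begin{equation}\label{eq:spec}
\sum_{L\in S_g}L(w)^2\le6(1+\eta)B\|w\|^2=\tfrac34(1+\eta)\Delta_0[w]^2.
\end{equation}
To see this, absorb the signs $s$ into $w$ and consider one bucket. Pad with zeros until each vertex has $l=\lfloor(1+\eta)B\rfloor$ entries in the bucket, which can only increase the sum. The resulting quadratic form has matrix $\frac14(16lI+A\otimes\one\one')\preceq6lI$. Summing over the buckets gives \eqref{eq:spec}.

\emph{The quadratic.} By the Gilbert--Varshamov bound, there is a binary linear code $\set C$ of length $m=40k$, dimension $k$ and distance at least $10k$. View its words as subsets of $[m]$. For a family $u=(u_\alpha)$ of tensors $u_\alpha\in\bigotimes_{g\in\alpha}\R^{\Omega_0}$, indexed by the nonempty $\alpha\in\set C$, define $Tu\in\R^n$ by
\[
(Tu)_i=\sum_\alpha\Big(\bigotimes_{g\in\alpha}L_g\Big)(u_\alpha)\qquad\text{for }i=(L_1,\dots,L_m)\in\set L^m,
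\]
and $(Tu)_i=0$ for the remaining $i$. With $\lambda=2\cdot8^{-k}\Delta$, define $Q$ by
\begin{equation}\label{eq:Q}
w'Qw=\min_u\;\|w-Tu\|^2+\lambda\sum_\alpha[u_\alpha]^2\qquad(w\in\R^n).
\end{equation}
This matrix is rational and positive definite, and it does not depend on $\omega$.

\emph{Proof of (i).} Operator norms multiply under tensor products. By \eqref{eq:size} and \eqref{eq:spec}, the term of $Tu$ indexed by $\alpha$ has squared norm on $S$ at most
\[
2(3/4)^{10k}\Delta[u_\alpha]^2\le2\cdot16^{-k}\Delta[u_\alpha]^2.
\]
There are fewer than $2^k$ terms, so $\|(Tu)_S\|^2\le\lambda\sum_\alpha[u_\alpha]^2$. Then \eqref{eq:Q} gives $w'Qw\ge\frac12\|w_S\|^2$, that is, $Q\succeq\diag(a)$. Every feasible point of \OP\ has $x_i+Y_{ii}\ge2y_i$, and hence
\begin{equation}\label{eq:exact}
a'x+(y-\one)'Q(y-\one)+\ip Q{Y-yy'}\ge\sum_ia_i(x_i+Y_{ii}-2y_i+1)\ge\one'a.
\end{equation}
The integer point $x=y=\one$ has value $\one'a$. The point $x=0$, $y=\one$ of the natural relaxation has value $0$. Proposition~\ref{prop:HGA} now gives (i).

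\emph{A family of feasible points.} For $\xi=(\xi^1,\dots,\xi^m)\in\{\pm1\}^\Omega$, let $u_\alpha=\bigotimes_{g\in\alpha}\xi^g$ and $y(\xi)=\one+Tu$. Fix $i=(L_1,\dots,L_m)$. The vector $(L_g(\xi^g))_g$ has entries in $\{0,\pm1\}$. Let $\kappa$ be its number of zeros, and let $\chi$ be obtained by replacing the zeros with independent uniform signs. With $\set C^\perp=\{\chi\in\{\pm1\}^m:\chi^\alpha=1\;\forall\alpha\in\set C\}$,
\[
y_i(\xi)=\sum_{\alpha\in\set C}\prod_{g\in\alpha}L_g(\xi^g)=2^k\,\Pb(\chi\in\set C^\perp\mid\xi).
\]
So $0\le y_i(\xi)\le2^k$. The indicator $x_i(\xi)$ of $y_i(\xi)\ne0$ is at most $2^\kappa\,\Pb(\chi\in\set C^\perp\mid\xi)$, and it depends on at most $2m\le D$ coordinates of $\xi$. Outside $\set L^m$ we have $x_i(\xi)=y_i(\xi)=1$.

Give $\Omega$ the $D$-local distribution $z_{g,v,j}=z_v^g$, where $z^1,\dots,z^m$ are independent copies of the local distribution in Lemma~\ref{lem:graph}. Let $i\in S$. Under $\tilde\E_\omega$, each $L_g(\xi^g)$ equals $\frac12(z_v^g+\sigma_{vv'}z_{v'}^g)$ for some edge $vv'$, multiplied by one of the signs $\theta_1,\dots,\theta_B$. Given $\theta$, these $m$ variables are independent and symmetric, and each vanishes with probability at most $1/200$. Hence $\chi$ is uniform and independent of $\kappa$, and
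\begin{equation}\label{eq:sparse}
\tilde\E_\omega x_i\le2^{-k}\,\tilde\E_\omega2^\kappa\le2^{-k}(1.005)^{40k}\le2^{-k/2}\qquad(i\in S).
\end{equation}

Now fix a node $\nu=(U_0,U_1)$ of depth at most $\log N$. In $(x(\xi),y(\xi))$, set $x_i=y_i=0$ on $U_0$ and $x_i=1$ on $U_1$. Append the constant
\[
t=\lambda2^k+4^k\log N.
\]
By \eqref{eq:Q}, the resulting point $p(\xi)$ lies in $\set E$, and hence in $\set F_\nu$. It does not depend on $\omega$.

\emph{Proof of (ii).} For balanced $\omega$, let $f_\omega(x,y,t)=a'x+t$. Since $\Delta\ge16^k\log N$, the constant $t$ is at most $3\cdot4^{-k}\Delta$, and $0\le f_\omega(p(\xi))\le2\Delta$. Put $\gamma=2^{-k/2}\Delta$. From \eqref{eq:repro}, \eqref{eq:size} and \eqref{eq:sparse},
\[
\E_\xi\big[W(\omega,\xi)f_\omega(p(\xi))\big]\le\tfrac12|S|2^{-k/2}+\tfrac12\log N+3\cdot4^{-k}\Delta\le2\gamma.
\]
Apply Lemma~\ref{lem:lp} to $\set F_\nu$ and the points $p(\xi)$, and put
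\[
R(\omega,\xi)=(1-\tfrac1N)f_\omega(p(\xi))+\tfrac1Nf_\omega(\bar p)-5\gamma.
\]
Then $R\le2\Delta$. Since $\E_\xi W=1$ and $1/N\le2^{-k/2}$, we also have $\E_\xi[WR]\le-\gamma$.

Let $\set G_\nu$ be the set of balanced $\omega$ for which $f_\omega\ge5\gamma$ on $\set F_\nu$. By Lemma~\ref{lem:lp}, the function equal to $R$ for $\omega\in\set G_\nu$ and to $0$ otherwise is a sum of $2^{O(\log^3N)}$ products $\varphi(\omega)\psi(\xi)$ of nonnegative functions. Each product is at most $2\Delta$ everywhere, so it is $2\Delta$ times a product of functions with values in $[0,1]$. Lemma~\ref{lem:lift} gives
\[
-\gamma\,\Pb(\set G_\nu)\ge-6\Delta\cdot2^{O(\log^3N)}\,2^{-D/4}.
\]
Hence $\Pb(\set G_\nu)\le2^{O(\log^3N)-D/4}$.

There are $2^{O(\log^2N)}$ nodes of depth at most $\log N$, and $D\ge2\log^4N$. For $N\ge C$, a uniform balanced $\omega$ therefore avoids all the sets $\set G_\nu$ with probability at least $1-1/N$. Every binary tree with at most $N$ leaves has a leaf of depth at most $\log N$. For such $\omega$, the bound at that leaf is less than $5\gamma$, and $5\gamma\le13\cdot2^{-k/2}\,\one'a$ by \eqref{eq:size}.
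\end{proof}

Theorem~\ref{thm:general} also bears on formulations built with full knowledge of the costs. Call a formulation \emph{monotone} if raising any $x_i$ to $1$ preserves feasibility, as in perspective reformulations. Consider the single instance with $a=\one/2$. For a monotone formulation, fixing $x_i=1$ outside $S$ gives a bound at most $(n-|S|)/2$ above its bound for the costs $\frac12\one_S$. At that node, the natural relaxation has value $(n-|S|)/2$ and \Shor\ has the exact value $n/2$. So every monotone formulation of size $N$ chosen at the root closes only $O(n^{-c/\log\log N})$ of the gap at almost all of these nodes.

\section{Conclusion}

The optimal perspective formulation halves the order of the matrix in Shor's SDP at no loss. Removing the matrix is costly: with $N$ second-order cones in its place, the best worst-case guarantee is of order $(\log N/n)^{1/3}$. Other valid inequalities, small semidefinite blocks and branching do not restore a constant fraction with $\exp(n^{o(1)})$ effort. In the worst case, a conic quadratic method that aims at the semidefinite bound must therefore keep adapting its formulation to the costs. For arbitrary formulations of polynomial size, the exact rate remains open. Our results place it between $\Omega(n^{-1/3})$ and $O(n^{-c/\log\log n})$.

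\end{document}
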